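# Log-Concave Sampling on Compact Supports: A Short Proof of the Proximal Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main guarantee of *Log-Concave Sampling on Compact Supports: A Versatile Proximal Framework*, which bounds the $\mathsf W_1$ and $\mathsf W_2$ errors of Langevin Monte Carlo when a convex constraint is replaced by a quadratic penalty. The penalization error comes from one Gaussian integral along rays. The discretization error comes from one deterministic inequality for a gradient step. No sampling bound or transport inequality is imported, and the constants improve slightly. We also prove that paper's $\mathsf W_q$ approximation bound for every $q\ge1$ with its stated constant, which the original argument reaches only up to a factor $2^{q-1}$.

## 1 Introduction

Let $\mathcal K\subset\mathbb R^p$ be convex and compact, and let $f$ be a convex potential. Constrained sampling asks for a draw from the density
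$$\nu(x)\propto e^{-f(x)}\mathbf 1_{\mathcal K}(x).$$
The jump at the boundary prevents a direct use of Langevin algorithms. One remedy is to replace the constraint by a quadratic penalty and to sample from the resulting smooth surrogate (Brosse et al., 2017; Gürbüzbalaban et al., 2022). The paper named in the abstract, cited below as [LCS], does this for an arbitrary projection onto $\mathcal K$. Its Proposition 2.1 bounds the distance between surrogate and target. Its Theorem 3.1 deduces the guarantee for Langevin Monte Carlo (LMC), and three further theorems repeat the deduction for other samplers.

The existing proof has two parts. The approximation bound uses a layer-cake representation of the penalty, a dilation of each level set, and a weighted total variation inequality. The discretization bound is quoted from Durmus et al. (2019), who argue in the space of probability measures. Dalalyan & Karagulyan (2026) have since given a coupling proof of that bound, based on three lemmas. Appendix A compares these arguments with ours. Our contributions are as follows.

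- We compare the surrogate with the target one ray at a time. This gives the $\mathsf W_1$ and $\mathsf W_2$ approximation bounds in a few lines (Proposition 2.1).
- We derive the discretization bound by averaging a single pointwise inequality over a time step. Together with the first item, this proves [LCS, Theorem 3.1] in full (Theorem 3.1).
- We establish [LCS, Proposition 2.1] as stated, for all $q\ge1$ (Proposition 2.2). The sampling guarantees do not depend on this supplement.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathsf W_q$ for the Wasserstein distance of order $q$, and $s_-=\max(-s,0)$. A measure and its density share a symbol, and $\alpha(\varphi)=\int\varphi\,\mathrm d\alpha$. The moments of the target are $\mu_q=\int\|x\|^q\,\nu(\mathrm dx)$.

## 2 Approximation of the Target Density

Let $\mathrm P_{\mathcal K}:\mathbb R^p\to\mathcal K$ be any measurable map that fixes the points of $\mathcal K$, such as the Euclidean or the Gauge projection. For $\lambda>0$, set
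$$U^\lambda(x)=f(x)+\frac{\|x-\mathrm P_{\mathcal K}(x)\|^2}{2\lambda^2},\qquad \nu^\lambda(x)\propto e^{-U^\lambda(x)}.$$
Two assumptions are in force throughout.

**Assumption 2.1.** *The convex compact set $\mathcal K$ contains the ball of radius $r>0$ about the origin.*

**Assumption 2.2.** *The function $f:\mathbb R^p\to\mathbb R$ is convex, and the origin minimizes it over $\mathcal K$.*

The origin is interior to $\mathcal K$, so it is a global minimizer of $f$, and hence of $U^\lambda$. Our basic estimate controls the part of $\nu^\lambda$ that lies outside $\mathcal K$.

**Lemma 2.1.** *Let $k\ge0$, and let $\varphi\ge0$ be measurable with $\varphi(tx)=t^k\varphi(x)$ for all $t>0$. If $\lambda\le\frac r{2(p+k)}$, then*
$$\int_{\mathcal K^c}\varphi\,\mathrm d\nu^\lambda\le\frac{2\lambda(p+k)}r\,\nu(\varphi).$$

The target is the surrogate conditioned on $\mathcal K$, so only the outside mass has to be moved. This leads to the two bounds needed for sampling.

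**Proposition 2.1.** *If $\lambda\le\frac r{2(p+2)}$, then*
$$\mathsf W_1(\nu,\nu^\lambda)\le\frac{2\mu_1\lambda(2p+1)}r,\qquad \mathsf W_2^2(\nu,\nu^\lambda)\le\frac{5\mu_2\lambda(p+1)}r.$$

For general $q$, the same coupling gives $\mathsf W_q^q\le2^{q-1}\cdot2\mu_q\lambda(2p+q)/r$. This is already stronger than what the argument of [LCS] establishes, because that argument quotes Theorem 6.15 of Villani (2009) without its factor $2^{q-1}$. The factor cannot be dropped from Villani's inequality, as Dirac masses at two opposite unit vectors show. The bound stated in [LCS] is nevertheless true.

**Proposition 2.2.** *For every $q\ge1$ and $\lambda\le\frac r{2(p+q)}$,*
$$\mathsf W_q^q(\nu,\nu^\lambda)\le\frac{3\mu_q\lambda(2p+q)}r.$$

## 3 Langevin Algorithms for the Surrogate

As in [LCS], the sampling results are stated under a regularity condition on the surrogate.

**Condition 3.1.** *The potential $U^\lambda$ is differentiable and $m$-strongly convex with $m>0$, and its gradient is $M^\lambda$-Lipschitz.*

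Any guarantee for the surrogate then passes to the target.

**Lemma 3.1.** *Assume Condition 3.1 and $\lambda\le\frac r{2(p+2)}$. Suppose that two laws $\nu_0,\nu_n$ and constants $A,B\ge0$ satisfy*
$$\mathsf W_2(\nu_n,\nu^\lambda)\le A\,\mathsf W_2(\nu_0,\nu^\lambda)+B.\tag{3.1}$$
*Then*
$$\mathsf W_2(\nu_n,\nu)\le A\,\mathsf W_2(\nu_0,\nu)+(1+A)\sqrt{5\mu_2\lambda(p+1)/r}+B.$$
*If $\nu_0$ is the Dirac mass at the origin, then also*
$$\mathsf W_1(\nu_n,\nu)\le A\sqrt{p/m}+2\mu_1\lambda(2p+1)/r+B.$$

### 3.1 Langevin Monte Carlo

Let $W$ be a standard Brownian motion in $\mathbb R^p$, independent of $\vartheta_0\sim\nu_0^{\sf LMC}$. The algorithm iterates
$$\vartheta_{k+1}=\vartheta_k-h\nabla U^\lambda(\vartheta_k)+\sqrt2\,(W_{(k+1)h}-W_{kh}),$$
and $\nu_n^{\sf LMC}$ denotes the law of $\vartheta_n$. The analysis rests on the following inequality. It says that two gradient steps still contract, up to a small error, when one of the gradients is evaluated at the wrong point.

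**Lemma 3.2.** *Under Condition 3.1, for $0<h\le1/M^\lambda$ and all $x,y,z\in\mathbb R^p$,*
$$\big\|x-h\nabla U^\lambda(x)-y+h\nabla U^\lambda(z)\big\|^2\le(1-mh)\|x-y\|^2+hM^\lambda\|y-z\|^2.$$

We apply it with $x$ the current iterate and with $y,z$ two nearby positions of the stationary diffusion.

**Theorem 3.1.** *Assume Assumptions 2.1 and 2.2 and Condition 3.1. Let $0<h\le1/M^\lambda$ and $0<\lambda\le\frac r{2(p+2)}$. For every $n\ge1$,*
$$\mathsf W_2(\nu_n^{\sf LMC},\nu)\le e^{-\frac{mnh}2}\,\mathsf W_2(\nu_0^{\sf LMC},\nu)+2\sqrt{\frac{5\mu_2\lambda(p+1)}r}+\sqrt{\frac{phM^\lambda}m}.$$
*If the chain starts at the origin, then*
$$\mathsf W_1(\nu_n^{\sf LMC},\nu)\le e^{-\frac{mnh}2}\sqrt{\frac pm}+\frac{2\mu_1\lambda(2p+1)}r+\sqrt{\frac{phM^\lambda}m}.$$

This implies [LCS, Theorem 3.1], which has $6(p+1)$, $3(2p+1)$ and $2phM^\lambda$ in place of $5(p+1)$, $2(2p+1)$ and $phM^\lambda$.

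### 3.2 Kinetic and Randomized Midpoint Algorithms

Theorems 3.2–3.4 of [LCS] concern kinetic LMC and two parallel midpoint schemes. Each imports an unconstrained estimate of the form (3.1), from Yu et al. (2023) or from Yu & Dalalyan (2024). Given the same estimate, Lemma 3.1 returns the corresponding theorem with a smaller approximation term.

We do not reprove those three unconstrained estimates. The current version of Yu & Dalalyan (2024) has different constants and step-size conditions from those quoted in [LCS], and Lemma 3.1 accepts either form.

## 4 Discussion

**Convexity.** Lemma 2.1 and Proposition 2.1 use the convexity of $f$ only through the fact that $f$ is nondecreasing along rays from the origin. Log-concavity of $\nu$ is used to remove the factor $2^{q-1}$ in Proposition 2.2. Neither proposition needs a convex or smooth penalty.

**Limitation.** Condition 3.1 is a hypothesis here, as it is in the theorems of [LCS]. It holds for the Euclidean projection with $M^\lambda=M+\lambda^{-2}$ when $f$ is $m$-strongly convex and $M$-smooth. We do not examine it for other projections, and we do not claim that the rates in $\lambda$ or $h$ are optimal.

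## A Relation to Earlier Proofs

**Approximation.** Brosse et al. (2017) bound $\mathsf W_1$ for the Euclidean projection by integrating over parallel bodies of $\mathcal K$. The proof in [LCS], which is the closest to ours, adapts this to general projections. It writes the penalty weight as a mixture of indicators, fits each level set inside a dilate of $\mathcal K$, rescales, and integrates by parts in the level. We keep its observation that $f$ is monotone along rays, and replace the remaining steps by one supporting hyperplane.

Our coupling is the usual maximal coupling, which also underlies Villani's weighted total variation inequality. Polar coordinates appear in the lower bound of [LCS] for a ball. They also appear in later work of Yu, Zhang and Yu, who construct a radial transport map. That work allows nonconvex $f$ and improves the exponent of $\lambda$ for $q>1$. Its constants involve an outer radius of $\mathcal K$ and the exponential of the oscillation of $f$, so it does not give the bounds proved here.

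**Discretization.** Synchronous coupling with a stationary diffusion is standard (Dalalyan, 2017; Durmus & Moulines, 2019). In its classical form it gives an error of order $(M^\lambda/m)\sqrt{ph}$, which is too large for Theorem 3.1. Durmus et al. (2019) reach $\sqrt{phM^\lambda/m}$, up to a constant, through inequalities for entropy and energy.

The simplest earlier proof of this order that we know is that of Dalalyan & Karagulyan (2026), who showed that synchronous coupling suffices. They split an iteration into a gradient step and a Gaussian step, track the expected potential through both, and combine a Gaussian perturbation lemma, a gradient-step lemma and a smoothing lemma. Their conclusion is sharper than ours, since it involves an average smoothness constant and a faster contraction. Pedrotti & Whalley (2026) obtain a better order in $h$ by decomposing local errors into telescoping and martingale parts.

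We use the same textbook gradient-step inequality, but apply it to the potential minus its tangent plane at the position of the diffusion. The iteration then needs no splitting, and the Gaussian perturbation and Gaussian smoothing estimates are not needed. Subtracting a tangent plane is the classical device for proving co-coercivity (Nesterov, 2004, Theorem 2.1.5).

**Other ingredients.** The second-moment bound in the proof of Lemma 3.1 is that of Durmus & Moulines (2019, Proposition 1). Lemma B.1 is a form of McCann's (1997) interpolation argument. Density bounds for interpolants are also a known route to Poincaré inequalities; see Rajala (2011).

## B Proofs of Section 2

Put $\delta=\lambda/r$, and add a constant to $f$ so that $\int_{\mathcal K}e^{-f}=1$. Let $\gamma$ be the measure with density $e^{-U^\lambda}\mathbf 1_{\mathcal K^c}$, and let $a>0$ be its mass, which is finite by (B.1) below. Then
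$$\nu^\lambda=\frac{\nu+\gamma}{1+a}.$$

### B.1 Proof of Lemma 2.1

Every $x\ne0$ is uniquely $x=tz$ with $t>0$ and $z\in\partial\mathcal K$. By polar coordinates, $\mathrm dx=t^{p-1}\,\mathrm dt\,\omega(\mathrm dz)$ for a finite measure $\omega$ on $\partial\mathcal K$. Set $\sigma(\mathrm dz)=e^{-f(z)}\omega(\mathrm dz)$.

Let $w$ be the outer unit normal of a supporting hyperplane of $\mathcal K$ at $z$. Since $rw\in\mathcal K$, we have $\langle w,z\rangle\ge r$. Hence, for $t\ge1$,
$$\|tz-\mathrm P_{\mathcal K}(tz)\|\ge\langle w,tz-\mathrm P_{\mathcal K}(tz)\rangle\ge(t-1)\langle w,z\rangle\ge(t-1)r.$$
The convex function $t\mapsto f(tz)$ is minimal at $0$, so it is nondecreasing for $t\ge0$. Therefore
$$\nu\ge\mathbf 1_{t\le1}\,t^{p-1}\,\mathrm dt\,\sigma(\mathrm dz),\qquad \gamma\le\mathbf 1_{t>1}\,t^{p-1}e^{-(t-1)^2/(2\delta^2)}\,\mathrm dt\,\sigma(\mathrm dz).\tag{B.1}$$
Integrating $\varphi$ gives
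$$\sigma(\varphi)\le(p+k)\,\nu(\varphi),\qquad\gamma(\varphi)\le J(p+k)\,\sigma(\varphi),\tag{B.2}$$
where, substituting $t=1+\delta u\le e^{\delta u}$,
$$J(s):=\int_1^\infty t^{s-1}e^{-(t-1)^2/(2\delta^2)}\,\mathrm dt\le\delta\int_0^\infty e^{s\delta u-u^2/2}\,\mathrm du=\delta\sqrt{2\pi}\,e^{(s\delta)^2/2}\,\Phi(s\delta).\tag{B.3}$$
Here $\Phi$ is the standard normal distribution function. The right side increases with $s$ and equals $(1.96\ldots)\delta$ when $s\delta=1/2$. Thus $\gamma(\varphi)\le2\delta(p+k)\nu(\varphi)$. Since $\nu^\lambda\le\gamma$ on $\mathcal K^c$, the lemma follows. $\square$

### B.2 Proof of Proposition 2.1

Take independent $X\sim\nu$ and $Y\sim\nu^\lambda$. The vector equal to $Y$ when $Y\in\mathcal K$, and to $X$ otherwise, has law $\nu$. Hence
$$\mathsf W_q^q(\nu,\nu^\lambda)\le\int_{\mathcal K^c}\mathbb E\|X-y\|^q\,\nu^\lambda(\mathrm dy).\tag{B.4}$$
The integrand is at most $2^{q-1}(\mu_q+\|y\|^q)$. Whenever $\delta(p+q)\le1/2$, Lemma 2.1 with $k=0$ and $k=q$ bounds the integral by $2^q\delta(2p+q)\mu_q$. Taking $q=1$ proves the first claim.

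For $q=2$, put $b=\mathbb EX$. Expanding the square shows that the integrand is at most $\mu_2+\|y\|^2+2\langle b,y\rangle_-$. These three terms are homogeneous of degrees $0$, $2$ and $1$. Moreover,
$$4\,\mathbb E\langle b,X\rangle_-\le\mathbb E\|X-b\|^2\le\mu_2,$$
because $-4\langle b,X\rangle=\|X-b\|^2-\|X+b\|^2$. Lemma 2.1 now gives
$$\mathsf W_2^2(\nu,\nu^\lambda)\le2\delta\Big(p+(p+2)+\frac{p+1}2\Big)\mu_2=5\delta(p+1)\mu_2.\qquad\square$$

### B.3 Proof of Proposition 2.2

This subsection is not used in Section 3. To remove the factor $2^{q-1}$, we replace each long move in (B.4) by two shorter ones. The outside mass travels to an intermediate point, and mass already at that point completes the trip. The next lemma ensures that enough mass is available there.

**Lemma B.1.** *If a probability measure $\alpha$ satisfies $\alpha\le C\nu$, there is a coupling $X\sim\nu$, $X'\sim\alpha$ for which the law of $(X+X')/2$ is at most $\sqrt C\,\nu$.*

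*Proof.* We use two classical facts about compactly supported probability densities $\alpha_0,\alpha_1$, due to Brenier and McCann (Villani, 2003, Theorems 2.12 and 4.8). First, the gradient of some convex function $\psi$ pushes $\alpha_0$ to $\alpha_1$. Second, any such $\psi$ satisfies $\alpha_0(x)=\alpha_1(\nabla\psi(x))\det\nabla^2\psi(x)$ for $\alpha_0$-almost every $x$, where $\nabla^2\psi$ is the Alexandrov Hessian.

Let $\nabla\psi$ push $\nu$ to $\alpha$, and take $X'=\nabla\psi(X)$. The map $F(x)=(x+\nabla\psi(x))/2$ is again the gradient of a convex function. It satisfies $\|F(x)-F(y)\|\ge\|x-y\|/2$, so $F(X)$ has a density $\beta$. For a positive semidefinite matrix $H$, the AM–GM inequality on its eigenvalues gives $\det\frac{I+H}2\ge\sqrt{\det H}$. The two Jacobian equations and the log-concavity of $\nu$ then yield, for $\nu$-almost every $x$,
$$\beta(F(x))\le\sqrt{\nu(x)\,\alpha(\nabla\psi(x))}\le\sqrt{C\,\nu(x)\,\nu(\nabla\psi(x))}\le\sqrt C\,\nu(F(x)).$$
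Thus $\beta\le\sqrt C\nu$ holds $\beta$-almost everywhere, and hence as measures. $\square$

*Proof of Proposition 2.2.* By (B.2) and (B.3),
$$a\le2\delta p,\qquad\sigma(\|\cdot\|^q)\le(p+q)\mu_q,\qquad J(p)\le2\delta,\qquad J(p+2q)\le\tfrac72\delta.\tag{B.5}$$
The last bound uses $\delta(p+2q)\le1$ and $\sqrt{2\pi e}\,\Phi(1)=3.47\ldots$

Draw $Y\sim\gamma/a$ and write $Y=T\zeta$ with $T>1$ and $\zeta\in\partial\mathcal K$. Let $N=(p+q)^2/p$, which exceeds both $p$ and $q$. Let $S$ be independent of $Y$, with density $Ns^{N-1}\le Ns^{p-1}$ on $(0,1)$. By (B.1), $a\,\mathrm{Law}(\zeta)\le2\delta\sigma$, and consequently $a\,\mathrm{Law}(S\zeta)\le2\delta N\nu$.

Draw $X\sim\nu$ conditionally on $S\zeta$ according to the coupling of Lemma B.1, and set $Z=(X+S\zeta)/2$. Then
$$\eta:=a\,\mathrm{Law}(Z)\le\sqrt{2\delta Na}\;\nu\le2\delta(p+q)\,\nu\le\nu.$$
Leave the mass $\nu-\eta$ in place, and move the rest according to $a\,\mathrm{Law}(Y,Z)+a\,\mathrm{Law}(Z,X)$. This plan carries $\nu+\gamma=(1+a)\nu^\lambda$ to $(1+a)\nu$. Using the convexity of $\|\cdot\|^q$, then $S\le1$ and $0<2T-S\le T^2/S$, we obtain
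$$\begin{aligned}
\mathsf W_q^q(\nu,\nu^\lambda)&\le a\,\mathbb E\Big\|\frac{(2T-S)\zeta-X}2\Big\|^q+a\,\mathbb E\Big\|\frac{S\zeta-X}2\Big\|^q\\
&\le a\mu_q+\frac a2\,\mathbb E\big[(1+T^{2q}S^{-q})\|\zeta\|^q\big]\\
&\le\delta\mu_q\Big(2p+(p+q)\big(1+\tfrac74\,\mathbb ES^{-q}\big)\Big).
\end{aligned}$$
The last step uses the independence of $S$ and $Y$, together with (B.1) and (B.5).

Put $u=p/(p+q)$. Then $\mathbb ES^{-q}=N/(N-q)=1/(1-u+u^2)$, and
$$(2+u)(1-u+u^2)=\tfrac74+\big(u-\tfrac12\big)^2+u^3\ge\tfrac74.$$
Hence $\mathsf W_q^q(\nu,\nu^\lambda)\le\delta\mu_q\big(2p+(p+q)(3+u)\big)=3\delta(2p+q)\mu_q$. $\square$

## C Proofs of Section 3

Write $U=U^\lambda$. Under Condition 3.1, $\nu^\lambda$ has sub-Gaussian tails and $\nabla U$ grows at most linearly. This justifies the integration by parts and the expectations below.

*Proof of Lemma 3.1.* The triangle inequality, used before and after (3.1), gives
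$$\mathsf W_2(\nu_n,\nu)\le A\,\mathsf W_2(\nu_0,\nu)+(1+A)\,\mathsf W_2(\nu,\nu^\lambda)+B.$$
Since $\mathsf W_1\le\mathsf W_2$, we also have
$$\mathsf W_1(\nu_n,\nu)\le A\,\mathsf W_2(\nu_0,\nu^\lambda)+\mathsf W_1(\nu,\nu^\lambda)+B.$$
Suppose $\nu_0$ is the Dirac mass at the origin. As $\nabla U(0)=0$, strong convexity and integration by parts give
$$m\,\mathsf W_2^2(\nu_0,\nu^\lambda)=m\int\|x\|^2\,\nu^\lambda(\mathrm dx)\le\int\langle x,\nabla U(x)\rangle\,\nu^\lambda(\mathrm dx)=p.$$
Both claims now follow from Proposition 2.1. $\square$

*Proof of Lemma 3.2.* Let $V(v)=U(v)-U(z)-\langle\nabla U(z),v-z\rangle$ and $G=\nabla V(x)=\nabla U(x)-\nabla U(z)$. The function $V$ is $m$-strongly convex and $M^\lambda$-smooth, with $0\le V(v)\le\frac{M^\lambda}2\|v-z\|^2$. Smoothness with $hM^\lambda\le1$, and strong convexity, give respectively
$$\tfrac h2\|G\|^2\le V(x)-V(x-hG)\le V(x),\qquad\langle G,y-x\rangle\le V(y)-V(x)-\tfrac m2\|x-y\|^2.$$
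Adding these cancels $V(x)$, so
$$\|x-y-hG\|^2=\|x-y\|^2+2h\Big(\langle G,y-x\rangle+\tfrac h2\|G\|^2\Big)\le(1-mh)\|x-y\|^2+2hV(y).$$
Finally, $2V(y)\le M^\lambda\|y-z\|^2$. $\square$

*Proof of Theorem 3.1.* We may assume that $\nu_0^{\sf LMC}$ has a finite second moment, since otherwise there is nothing to prove. Couple $L_0\sim\nu^\lambda$ optimally with $\vartheta_0$, with the pair independent of $W$, and let
$$\mathrm dL_t=-\nabla U(L_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t.$$
This Langevin diffusion is stationary with law $\nu^\lambda$. By convexity, $\langle\nabla U(L_s),L_s-L_0\rangle\ge U(L_s)-U(L_0)$, and the right side has mean zero. Itô's formula therefore gives
$$\mathbb E\|L_t-L_0\|^2=2pt-2\int_0^t\mathbb E\langle\nabla U(L_s),L_s-L_0\rangle\,\mathrm ds\le2pt.\tag{C.1}$$

The chain and the diffusion share their noise, so
$$\vartheta_{k+1}-L_{(k+1)h}=\frac1h\int_0^h\Big(\vartheta_k-h\nabla U(\vartheta_k)-L_{kh}+h\nabla U(L_{kh+t})\Big)\,\mathrm dt.$$
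Set $e_k=\mathbb E\|\vartheta_k-L_{kh}\|^2$. Jensen's inequality, Lemma 3.2, stationarity and (C.1) yield
$$e_{k+1}\le(1-mh)e_k+M^\lambda\int_0^h\mathbb E\|L_{kh+t}-L_{kh}\|^2\,\mathrm dt\le(1-mh)e_k+M^\lambda ph^2.$$
Since $0<mh\le1$, iteration gives $e_n\le e^{-mnh}e_0+phM^\lambda/m$. Thus (3.1) holds with $A=e^{-mnh/2}$ and $B=\sqrt{phM^\lambda/m}$. As $1+A\le2$, Lemma 3.1 gives both bounds. $\square$
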